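\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\title{A forbidden motif theorem for stable non-minimal fixed points\\ of threshold-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of a threshold-linear network (TLN) is \emph{minimal} when no other fixed point is supported on a proper subset of its active neurons. Geneson disproved the conjecture that all stable fixed points are minimal, and asked for a classification of the network motifs that are responsible. We give this classification for signed wiring diagrams. A signed digraph forces all stable fixed points to be minimal, for all weights and biases, if and only if none of its positive cycles has a \emph{negative ear}: a detour through at least one outside neuron that closes a negative cycle. Under Dale's law, and in particular for competitive TLNs, the same motif decides whether two stable fixed points can have nested supports. We also prove a version with an arbitrary upper bound on each synaptic strength. We describe the structure of the digraphs that avoid the motif and recognize them in polynomial time. As consequences, we determine the competitive Lotka--Volterra interaction graphs that allow nested stable communities, and the sign patterns with negative diagonal for which dynamic stability implies Hicksian stability. Our construction also shows that the maximum length of a chain of stable supports in an $n$-neuron competitive TLN is $\lceil n/2\rceil$, and that arbitrarily long chains occur in networks with only one positive cycle.
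\end{abstract}

\section{Introduction}
Threshold-linear networks (TLNs) are firing-rate models in which every neuron rectifies a weighted sum of its inputs. Their stable fixed points serve as stored memories, and a memory is usually identified with its support, the set of neurons that fire. In symmetric networks one stable support cannot lie inside another, a fact that underlies pattern completion \cite{cm0}; see also \cite{hss}. Curto et al.\ \cite{cgm0} conjectured that stable fixed points are \emph{minimal} even without symmetry, meaning that no fixed point is supported on a proper subset of a stable support.

Geneson \cite{gen} refuted this with a competitive network on three neurons, and built long chains of nested stable supports from copies of it. Hong and Pego \cite{hp} had earlier found nested stable communities in Lotka--Volterra systems. The related target-free clique conjecture has since been refuted as well \cite{gen2}. These counterexamples leave open the question of when connectivity does force minimality. In particular, \cite{gen} asks for a classification of the motifs that admit stable non-minimal fixed points, whether feedback loops can predict such fixed points, and which connectivity enables long chains.

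Several sufficient conditions are known in terms of the signed digraph of nonzero weights. Without a positive cycle there is no multistationarity at all \cite{soule}. Without a negative cycle, the theorem of Metzler \cite{metzler} applies to each strong component after a change of signs. It shows that a stable Jacobian $A$ is \emph{Hicksian}, i.e., all principal minors of $-A$ are positive, and this implies minimality. The closest earlier result that we know is due to Quirk \cite{quirk} (see also \cite{mq}), who extended Metzler's theorem to the \emph{generalized Metzlerian} matrices. In these, a negative cycle that meets a positive cycle must have all of its vertices on that positive cycle. Recently, Yu and Sontag \cite{ys} obtained necessary conditions on positive and negative loops for a different phenomenon, non-monotonic steady state responses. Curto, Langdon, and Morrison \cite{clm} classified the robust motifs of TLNs using a different graph, which separates strong from weak inhibition.

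Here we find a condition that is both necessary and sufficient. Inside the support of every stable non-minimal fixed point there is a subnetwork that has only positive feedback and would be unstable by itself, together with a negative feedback path through neurons outside that subnetwork. Conversely, whenever a network contains this configuration, one can produce a stable non-minimal fixed point by weakening synapses and choosing the bias. The simplest instance is the inhibition-stabilized circuit of Tsodyks et al.\ \cite{tsodyks}, in which a self-exciting unit is held in check by an inhibitory one. Thus a generalized form of inhibition stabilization lies behind every failure of minimality.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:motif} defines the motif and states the classification, both with and without bounds on the weights. We prove that the motif is necessary in Section~\ref{sec:nec}. In Section~\ref{sec:suff} we prove that it is sufficient, as the first case of a construction of chains. Section~\ref{sec:alg} gives a structure theorem and a polynomial-time test for the wiring diagrams that force minimality. Section~\ref{sec:comp} contains sharp consequences for competitive TLNs, and Section~\ref{sec:other} treats Hicksian stability and Lotka--Volterra systems. Open problems appear in Section~\ref{sec:conclusion}.

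\section{Preliminaries: Fixed Points, Minors, and Wiring Diagrams}\label{sec:prelim}
A TLN $(W,b)$ on the neurons $[n]=\{1,\dots,n\}$ is the system
\[
\dot x=-x+[Wx+b]_+,
\]
where $W\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $[\cdot]_+$ is the coordinatewise positive part. It is \textbf{competitive} if $W\le0$, $W$ has zero diagonal, and $b\ge0$. It obeys \textbf{Dale's law} if no column of $W$ has entries of both signs. We assume neither property unless we say so.

Write $M=I-W$, and let $M_\sigma$ be the principal submatrix on $\sigma$. The empty matrix has determinant $1$. A vector $x\ge0$ with support $\sigma$ is a fixed point exactly when
\begin{equation}\label{eq:fp}
(Mx)_i=b_i\quad(i\in\sigma),\qquad\qquad (Mx)_i\ge b_i\quad(i\notin\sigma).
\end{equation}
A matrix is \emph{stable} if its eigenvalues have negative real parts. As in \cite{gen}, the fixed point $x$ is \textbf{stable} if $-M_\sigma$ is stable, and \textbf{minimal} if no proper subset of $\sigma$ supports a fixed point. We call $x$ \textbf{strict} if the inequalities in \eqref{eq:fp} are strict. By continuity, a strict fixed point with $M_\sigma$ invertible survives small changes of $W$ with the same support, and if it is stable then it stays stable (compare \cite[Section 7]{gen}). All fixed points that we construct are strict, so the stable ones are asymptotically stable for the nonlinear dynamics.

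A matrix $A$ is a \emph{$P$-matrix} if its principal minors are all positive. For such a matrix, every real $v\ne0$ has an index $i$ with $v_i(Av)_i>0$ \cite{fp}. If the principal minors of $A$ are nonnegative, then $A+\eta I$ is a $P$-matrix for all $\eta>0$. We also use the Perron--Frobenius theorem \cite{hj}. The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with positive left and right eigenvectors. All other eigenvalues have smaller real part, and all proper principal submatrices have smaller spectral radius.

The next lemma is a small variant of known facts \cite{cgm,hp}. We prove it in order to avoid nondegeneracy assumptions.

\begin{lemma}\label{lem:minor}
Suppose that $(W,b)$ has fixed points $x$ and $y$ with supports $\sigma\supsetneq\tau$, and that $M_\sigma$ is invertible. Then $M_\sigma$ has a negative principal minor. If both fixed points are stable, then $|\sigma\setminus\tau|\ge2$.
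\end{lemma}

\begin{proof}
Put $v=(x-y)_\sigma$ and $w=M_\sigma v$. By \eqref{eq:fp}, $w=0$ on $\tau$, while $w\le0$ and $v>0$ on $\sigma\setminus\tau$. For small $\eta>0$ the vector $v'=(M_\sigma+\eta I)^{-1}w$ is still positive on $\sigma\setminus\tau$, so $v'_iw_i\le0$ for all $i$. Hence $M_\sigma+\eta I$ is not a $P$-matrix, which proves the first claim. If $\sigma\setminus\tau=\{k\}$, then Cramer's rule gives $0<v_k=w_k\det M_\tau/\det M_\sigma$. This is impossible when both fixed points are stable, since both determinants are then positive.
\end{proof}

The \textbf{wiring diagram} of $W$ is the signed digraph on $[n]$ with an arc $j\to i$ of sign $\sgn W_{ij}$ whenever $W_{ij}\ne0$. Paths and cycles are directed and do not repeat vertices, and a loop is a cycle. The sign of a walk is the product of the signs of its arcs. In a competitive network, therefore, the positive cycles are those of even length. We write $Q[u,v]$ for the part of a path or cycle $Q$ from $u$ to $v$.

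\emph{Switching} by a function $s:[n]\to\{\pm1\}$ replaces $W_{ij}$ with $s(i)W_{ij}s(j)$. It preserves principal minors, eigenvalues, and the signs of cycles.

\section{The motif: a positive cycle with a negative ear}\label{sec:motif}
An \textbf{amplifier} is a strongly connected subgraph $B$ of the wiring diagram that has at least one arc and admits a \emph{sign function} $s:V(B)\to\{\pm1\}$, meaning that every arc $u\to v$ of $B$ has sign $s(u)s(v)$. The subgraph need not be induced. The sign function is unique up to a global sign. Every cycle of an amplifier is positive, and every positive cycle is an amplifier. The \textbf{gain} of $B$ is the spectral radius of the matrix with entries $|W_{ij}|$ on the arcs of $B$ and zeros elsewhere.

An \textbf{ear} of a subgraph $B$ is a walk
\[
E:\quad u\to p_1\to\cdots\to p_d\to v,\qquad d\ge1,
\]
where $u,v\in V(B)$ and the internal vertices $p_1,\dots,p_d$ are distinct and lie outside $V(B)$. We allow $u=v$, but a single arc is never an ear. If $B$ is an amplifier, then $E$ is a \textbf{negative ear} when $s(u)\sgn(E)s(v)=-1$. Equivalently, closing $E$ with a path of $B$ from $v$ to $u$ gives a negative cycle. Switching does not affect any of these notions.

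For example, the counterexample in \cite{gen} has $W_{12}=-6/5$ and $W_{21}=-3/2$. The cycle $1\to2\to1$ is an amplifier of gain $\sqrt{9/5}>1$, and $2\to3\to1$ is a negative ear. Our main theorem says that every counterexample contains a configuration of this kind. Call $W'$ a \textbf{weakening} of $W$ if it has the same wiring diagram and $|W'_{ij}|\le|W_{ij}|$ for all $i,j$.

\begin{theorem}\label{thm:main}
Let $W$ be a real square matrix.
\begin{enumerate}
\item[(a)] If $(W,b)$ has a stable non-minimal fixed point with support $\sigma$, then $W_\sigma$ has an amplifier of gain greater than $1$ with a negative ear.
\item[(b)] If $W$ has an amplifier of gain greater than $1$ with a negative ear, then there are a weakening $W'$ and a bias $b$ for which $(W',b)$ has a stable fixed point with support $[n]$ and a fixed point with smaller support. If $W$ obeys Dale's law, then both fixed points can be made stable.
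\end{enumerate}
In particular, all stable fixed points of all weakenings of $W$, for all biases, are minimal if and only if no amplifier of gain greater than $1$ in $W$ has a negative ear.
\end{theorem}

The last sentence follows from (a) and (b) because weakening cannot increase a gain. If $W\le0$, then the bias in (b) is automatically positive, since $b=(I-W')x$ with $x>0$. When the weights are unrestricted, cycles are the only amplifiers that we need.

\begin{lemma}\label{lem:cycle}
If an amplifier has a negative ear, then so does some positive cycle.
\end{lemma}

\begin{proof}
Let $E$ be a negative ear of $B$ from $u$ to $v$. If $u=v$, take any cycle of $B$ through $u$. Otherwise, take paths $Q$ from $v$ to $u$ and $R$ from $u$ to $v$ in $B$. Let $z$ be the first vertex of $R$ after $u$ that lies on $Q$. Then $R[u,z]$ and $Q[z,u]$ form a positive cycle, and $E$ followed by $Q[v,z]$ is an ear of it. Closing this ear with $Q[z,u]$ gives the negative cycle formed by $E$ and $Q$.
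\end{proof}

A signed digraph $D$ \textbf{forces minimality} if every stable fixed point of every TLN with wiring diagram $D$ is minimal.

\begin{theorem}\label{thm:wiring}
A signed digraph $D$ forces minimality if and only if no positive cycle of $D$ has a negative ear. If $D$ obeys Dale's law, then these conditions hold if and only if no TLN with wiring diagram $D$ has two stable fixed points with strictly nested supports. If $D$ is loopless and all of its arcs are negative, then both equivalences remain true with the bias fixed at $(1,\dots,1)$.
\end{theorem}

\begin{proof}[Proof, assuming Theorem~\ref{thm:main}]
If no positive cycle has a negative ear, then $D$ forces minimality by part (a) and Lemma~\ref{lem:cycle}. Otherwise give every arc a weight of absolute value $2$, so that each positive cycle has gain $2$, and apply part (b). In the last case $b>0$. The change of variables $x=\diag(b)x'$ then turns the bias into $(1,\dots,1)$ and preserves the wiring diagram, the supports, and stability.
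\end{proof}

\begin{remark}
Dale's law cannot simply be omitted. Take positive arcs $1\to1$ and $2\to1$ and a negative arc $1\to2$. The loop has a negative ear. By Lemma~\ref{lem:minor}, the only candidates for nested stable supports are $\varnothing$ and $\{1,2\}$. The first requires $b\le0$, and then neuron $2$ is off at every fixed point.
\end{remark}

\section{Necessity of the motif}\label{sec:nec}
Lemma~\ref{lem:minor} provides a negative principal minor, but in a general network that minor is a sum of many terms of both signs. To extract a motif, we add leak to the neurons until we reach the boundary of the set of $P$-matrices. There, the left and right null vectors of a minimal singular submatrix have the same signs, as in Rump's Perron--Frobenius theory for matrices without sign restrictions \cite{rump}. These signs define the amplifier, and a shortest ear supplies the negative feedback.

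\begin{lemma}\label{lem:key}
Suppose that $M=I-W$ is invertible, that all of its principal minors are nonnegative, and that one of them is zero. Then $W$ has an amplifier of gain at least $1$ with a negative ear.
\end{lemma}

\begin{proof}
Let $S$ be an inclusion-minimal set with $\det M_S=0$. Every proper principal submatrix of $M_S$ is a $P$-matrix. So $M_S$ has rank $|S|-1$, and its adjugate has rank one and positive diagonal. Thus
\[
\adj(M_S)=r\ell^T,\qquad M_Sr=0,\qquad r_i\ell_i>0\quad(i\in S).
\]
After switching, we may assume that $r>0$ and $\ell>0$. Let $B$ consist of the vertices of $S$ and all positive arcs between them.

We claim that $B$ is strongly connected. If not, there is a nonempty $T\subsetneq S$ that receives no positive arc from $S\setminus T$. Then
\[
M_Tr_T=W_{T,S\setminus T}\,r_{S\setminus T}\le0,
\]
which is impossible because $r_T>0$ and $M_T$ is a $P$-matrix. Next, the entrywise positive part $W_S^+$ satisfies $W_S^+r\ge W_Sr=r$, so its spectral radius is at least $1$. Hence $B$ is an amplifier of gain at least $1$, with constant sign function.

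If $B$ had no ear, then $S$ would be the vertex set of a strong component of the wiring diagram. Then $\det M_S=0$ would be a factor of $\det M$. So we can choose an ear with as few internal vertices as possible, say $p_1,\dots,p_d$ in order. Put $Y=\{p_1,\dots,p_d\}$. By this choice, the only vertex of $Y$ that receives arcs from $S$ is $p_1$, the only one that sends arcs to $S$ is $p_d$, and there is no arc $p_i\to p_j$ with $j>i+1$. With $\alpha^T=W_{p_1,S}$ and $\beta=W_{S,p_d}$, we therefore have
\[
M_{S\cup Y}=\begin{pmatrix}M_S&-\beta e_d^T\\-e_1\alpha^T&M_Y\end{pmatrix}
\]
and
\[
\det M_{S\cup Y}=\det M_S\det M_Y-\bigl(\alpha^T\adj(M_S)\beta\bigr)\adj(M_Y)_{d,1}.
\]
This identity follows from the Schur complement formula when the upper left block is invertible, and in general by continuity.

Deleting the first row and last column of $M_Y$ leaves a triangular matrix with diagonal entries $-W_{p_{i+1},p_i}$. So $\adj(M_Y)_{d,1}=\omega$, where $\omega=\prod_{i<d}W_{p_{i+1},p_i}$. Consequently
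\[
0\le\det M_{S\cup Y}=-\sum_{u,v\in S}r_u\ell_v\,\bigl(W_{p_1,u}\;\omega\;W_{v,p_d}\bigr).
\]
Each nonzero term of the sum has the sign of an ear $u\to p_1\to\cdots\to p_d\to v$, and at least one term is nonzero. Some term must be negative, and it gives a negative ear of $B$.
\end{proof}

The next statement allows arbitrary time constants, which we will need in Section~\ref{sec:other}.

\begin{proposition}\label{prop:nec}
Suppose that $-\Delta(I-W)$ is stable for some positive diagonal matrix $\Delta$. If $I-W$ is not a $P$-matrix, then $W$ has an amplifier of gain at least $1$ with a negative ear. If $I-W$ has a negative principal minor, then the gain can be taken greater than $1$.
\end{proposition}

\begin{proof}
The principal minors of $M+t\Delta^{-1}$ are polynomials in $t$ with positive leading coefficients. Let $t_0$ be the largest real number at which one of them vanishes. Then $t_0\ge0$, with $t_0>0$ if $M$ has a negative principal minor. At $t_0$ all of the minors are nonnegative. Moreover $M+t_0\Delta^{-1}$ is invertible, since $t_0$ is not an eigenvalue of $-\Delta M$.

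Let $\Gamma=(I+t_0\Delta^{-1})^{-1}$. Then $\Gamma(M+t_0\Delta^{-1})=I-\Gamma W$, so Lemma~\ref{lem:key} applies to $\Gamma W$. This matrix has the same wiring diagram as $W$. The resulting amplifier has gain at least $1/\max_i\Gamma_{ii}$ in $W$. This is at least $1$, and it is greater than $1$ when $t_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:minor}, $I-W_\sigma$ has a negative principal minor. Apply Proposition~\ref{prop:nec} to $W_\sigma$ with $\Delta=I$.
\end{proof}

\section{From ears to chains of nested stable fixed points}\label{sec:suff}
For the converse, we tune an amplifier to be barely unstable and let a weak negative ear stabilize it. A much weaker ear can then destabilize it again, and so on. We carry out the construction for any odd number of ears, since this also produces long chains.

Let $B=B_0$ be an amplifier of $W$ with gain $\gamma>1$ and sign function $s$. For $i=1,\dots,m$, let $E_i$ be an ear of $B_{i-1}$ from $u_i$ to $v_i$, and put $B_i=B_{i-1}\cup E_i$. We extend $s$ to $V(B_m)$ in a forward and a backward manner. Set $f=g=s$ on $V(B)$, and for an internal vertex $p$ of $E_i$ set
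\[
f(p)=f(u_i)\sgn E_i[u_i,p],\qquad g(p)=\sgn E_i[p,v_i]\,g(v_i).
\]
We call the sequence $E_1,\dots,E_m$ \textbf{alternating} if $m$ is odd and
\[
f(u_i)\sgn(E_i)\,g(v_i)=(-1)^i\qquad(1\le i\le m).
\]
For $m=1$ this just says that $E_1$ is a negative ear. Choose a vertex $k_0\in V(B)$ and an internal vertex $k_i$ of each $E_i$, and define
\[
\tau_i=[n]\setminus\{k_j:j>i\}\qquad(-1\le i\le m).
\]

\begin{theorem}\label{thm:chain}
Suppose that $E_1,\dots,E_m$ is alternating and that $f(k_0)=f(k_1)=\cdots=f(k_m)$. Then there are a weakening $W'$ of $W$ and a bias $b$ such that each of the $(m+3)/2$ sets
\[
\tau_{-1}\subsetneq\tau_1\subsetneq\tau_3\subsetneq\cdots\subsetneq\tau_m=[n]
\]
supports a strict stable fixed point of $(W',b)$.
\end{theorem}

We choose the weights first. For $\delta\in\mathbb R^m$, obtain $W(\delta)$ from $W/\gamma$ by setting all weights outside $B_m$ to zero and multiplying the weight of the last arc of $E_i$ by $\delta_i$.

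All cycles of $W(0)$ lie in $B$, and no arc of $W(0)$ enters $V(B)$ from outside. Its block on $V(B)$ is switching equivalent to an irreducible nonnegative matrix of spectral radius $1$. Hence:
\begin{itemize}
\item $1$ is a simple eigenvalue of $W(0)$, and all other eigenvalues have smaller real part;
\item the right eigenvector $r$ can be chosen with signs $f$ on $V(B_m)$, and the left eigenvector $\ell$ with signs $s$ on $V(B)$ and zeros elsewhere, so that $\ell^Tr>0$;
\item every principal submatrix of $W(0)$ that omits $k_0$ has spectral radius less than $1$.
\end{itemize}

\begin{lemma}\label{lem:weights}
Suppose that $E_1,\dots,E_m$ is alternating. Arbitrarily close to $W(0)$ there are matrices $W^*$, whose signed arcs are those of $B_m$ and which satisfy $|W^*_{ij}|\le|W_{ij}|$, such that $M^*=I-W^*$ has the following properties.
\begin{enumerate}
\item[(i)] $-M^*_{\tau_i}$ is stable for $i=-1,1,3,\dots,m$.
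\item[(ii)] For $0\le i\le m$ we have $\det M^*_{\tau_i\setminus\{k_0\}}>0$, and $a_i=\det M^*_{\tau_i}/\det M^*_{\tau_i\setminus\{k_0\}}$ has sign $(-1)^{i+1}$.
\item[(iii)] $|a_0|>|a_1|>\cdots>|a_m|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\delta$ near $0$, the eigenvalue of $W(\delta)$ with largest real part is a simple real eigenvalue $\lambda(\delta)$. It depends smoothly on $\delta$, as do its eigenvectors $r(\delta)$ and $\ell(\delta)$, normalized by $\ell^Tr=1$. The vector $r(\delta)$ still has signs $f$ on $V(B_m)$. Put
\[
\delta^{(i)}=(\delta_1,\dots,\delta_i,0,\dots,0),\qquad\lambda_i=\lambda(\delta^{(i)}),\qquad d_i=\lambda_i-\lambda_{i-1}.
\]
We choose arbitrarily small $\delta_1,\dots,\delta_m>0$ in turn, so that $\ell(\delta^{(i)})$ has signs $g$ on $V(B_i)$, $d_i$ has sign $(-1)^i$, and $|d_i|\le|d_{i-1}|/10$ for $i\ge2$.

Suppose that $\delta^{(i-1)}$ has been chosen, and let $p$ be the last internal vertex of $E_i$. At $\delta^{(i-1)}$ we have
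\[
\frac{\partial\lambda}{\partial\delta_i}=\frac1\gamma\,\ell_{v_i}W_{v_i,p}\,r_p,
\]
whose sign is $f(u_i)\sgn(E_i)g(v_i)=(-1)^i$. So every sufficiently small $\delta_i>0$ gives the required $d_i$ and preserves the signs of $\ell$ on $V(B_{i-1})$. In $W(\delta^{(i)})$, the vertices outside $V(B_i)$ span no cycle and send no arc into $V(B_i)$, so $\ell(\delta^{(i)})$ vanishes on them. For an internal vertex $q$ of $E_i$ with successor $q'$, the eigenvector equation therefore reads $\lambda_i\ell_q=\ell_{q'}W(\delta^{(i)})_{q',q}$. Working backward from $v_i$ gives $\sgn\ell_q=g(q)$, which completes the induction.

Now put $d_{m+1}=|d_m|/10$, $\lambda_*=\lambda_m+d_{m+1}$, and $W^*=W(\delta)/\lambda_*$. As $\delta\to0$ we have $\lambda_*\to1$ and $W^*\to W(0)$. Since $\gamma>1$, the bounds $|W^*_{ij}|\le|W_{ij}|$ hold for small $\delta$. The alternating sum
\[
\varepsilon_i=\lambda_*-\lambda_i=d_{i+1}+\cdots+d_{m+1}\qquad(0\le i\le m)
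\]
has sign $(-1)^{i+1}$ and satisfies $\frac9{10}|d_{i+1}|\le|\varepsilon_i|\le|d_{i+1}|$. In particular $|\varepsilon_{i+1}|\le|\varepsilon_i|/9$.

A cycle of $B_j$ that is not in $B_{j-1}$ contains all of $E_j$, and hence contains $k_j$. So for $i\ge0$ the cycles of $B_m$ within $\tau_i$ are exactly the cycles of $B_i$. It follows that $W(\delta)_{\tau_i}$ and $W(\delta^{(i)})$ have the same nonzero eigenvalues, with multiplicity. For odd $i\ge1$ we have $\lambda_i<\lambda_*$, which gives (i). The case $i=-1$ holds by continuity, since $k_0\notin\tau_{-1}$.

Finally, as $\delta\to0$,
\[
\det M^*_{\tau_i}=(c+o(1))\,\varepsilon_i,\qquad\det M^*_{\tau_i\setminus\{k_0\}}=c'+o(1).
\]
Here $c>0$ is the product of $1-\mu$ over the eigenvalues $\mu\ne1$ of $W(0)$, and $c'=\det\bigl(I-W(0)_{V(B)\setminus\{k_0\}}\bigr)>0$. Neither constant depends on $i$, so (ii) and (iii) follow.
\end{proof}

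It remains to find a single bias that works for all of the supports. We do this by following a polygonal path along which $k_0,k_1,\dots,k_m$ turn on one at a time.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Take $W^*$ from Lemma~\ref{lem:weights}. For $0\le i\le m$, let $h^i$ be the unique vector that vanishes outside $\tau_i$ and satisfies
\[
h^i_{k_0}=1,\qquad(M^*h^i)_p=0\quad(p\in\tau_i\setminus\{k_0\}).
\]
By the Schur complement formula, $(M^*h^i)_{k_0}=a_i$.

Normalize the right eigenvector $r$ of $W(0)$ by $r_{k_0}=1$. The hypothesis on $f$ gives $r_{k_j}>0$ for all $j$. In $W(0)$, each vertex $p\in V(B_m)\setminus V(B)$ has exactly one incoming arc, so following arcs backward determines a path from $V(B)$ to $p$. As $W^*\to W(0)$, the coordinate $h^i_p$ tends to $r_p$ if $p\in V(B)$ or this path lies in $\tau_i$, and it tends to $0$ otherwise. Indeed, this limit vector solves the limiting equations, which are nonsingular. The path to $k_j$ lies in $\tau_{j-1}\cup\{k_j\}$. Therefore
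\begin{equation}\label{eq:limits}
h^i_{k_j}\to r_{k_j}\quad(j\le i),\qquad
-(M^*h^{j-1})_{k_j}\to r_{k_j},\qquad
-(M^*h^i)_{k_j}\to0\text{ or }r_{k_j}\quad(j>i).
\end{equation}

Let $z^0$ equal a constant $L$ on $\tau_{-1}$ and $0$ elsewhere, and put $z^{i+1}=z^i+h^i$. The vectors $h^i$ stay bounded, so we can fix $L>1+\sum_i\|h^i\|_\infty$ for all $W^*$ near $W(0)$. Define
\[
b_p=(M^*z^0)_p\quad(p\in\tau_{-1}),\qquad b_{k_j}=(M^*z^j)_{k_j}\quad(1\le j\le m),\qquad b_{k_0}=(M^*z^m)_{k_0}+\frac{a_m}2.
\]

Consider $x=z^i+th^i$ with $0\le i\le m$ and $0\le t<1$. If $t>0$, then $x\ge0$ has support $\tau_i$, by \eqref{eq:limits} and the choice of $L$. The definitions give $(M^*x)_p=b_p$ for all $p\in\tau_i\setminus\{k_0\}$. For $j>i$,
\[
(M^*x-b)_{k_j}=-(1-t)(M^*h^i)_{k_j}-\sum_{i<q<j}(M^*h^q)_{k_j}.
\]
By \eqref{eq:limits}, this equals $(1-t)(r_{k_j}+o(1))$ when $j=i+1$, and it is at least $r_{k_j}-o(1)$ when $j>i+1$. So it is positive for all $t\in[0,1)$, once $W^*$ is close enough to $W(0)$.

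Only the condition at $k_0$ is left. Put $F_i=(M^*z^i-b)_{k_0}$. Then $F_{m+1}=a_m/2>0$, and
\[
F_i=-\Bigl(a_i+\cdots+a_{m-1}+\frac{a_m}2\Bigr)\qquad(0\le i\le m).
\]
The terms alternate in sign and decrease strictly in absolute value, so $F_i$ has sign $(-1)^i$. Since $F_0>0$, the point $z^0$ is a strict fixed point with support $\tau_{-1}$. For odd $i\ge1$ we have $F_i<0<F_{i+1}$, so some $t\in(0,1)$ makes $z^i+th^i$ a strict fixed point with support $\tau_i$. All of these fixed points are stable by Lemma~\ref{lem:weights}(i). They persist when we restore the arcs outside $B_m$ with sufficiently small weights of the correct signs, and this gives the weakening $W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $E_1$ be a negative ear of an amplifier $B$ of gain greater than $1$, and let $k=k_1$ be its first internal vertex. Apply Lemma~\ref{lem:weights} with $m=1$, and restore the missing arcs with small weights. We obtain a weakening $W'$ such that $M'=I-W'$ satisfies
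\begin{equation}\label{eq:paradox}
-M'\text{ is stable},\qquad(M'^{-1})_{kk}=\frac{\det M'_{[n]\setminus\{k\}}}{\det M'}<0.
\end{equation}
Let $y_k=0$ and $y_p=L$ for $p\ne k$, with $L>0$ so large that $x=y-M'^{-1}e_k$ is positive. Put $b=M'x$. Then $M'y=b+e_k$, so $x$ and $y$ are fixed points with supports $[n]$ and $[n]\setminus\{k\}$, and $x$ is stable.

Now assume Dale's law. By Theorem~\ref{thm:chain}, it suffices to find $k_0\in V(B)$ with $s(k_0)=f(k_1)$. This is immediate if $s$ takes both values. If $s$ is constant, then all arcs of $B$ are positive. One of them leaves $u_1$, so $u_1\to k_1$ is positive too, and $k_0=u_1$ works.
\end{proof}

\section{Recognizing the wiring diagrams that force minimality}\label{sec:alg}
Theorem~\ref{thm:wiring} quantifies over all positive cycles and all of their ears, so it does not immediately give an efficient test. We now show that the condition can be checked from a single spanning amplifier.

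Call a signed digraph \textbf{free} if no positive cycle has a negative ear. A cycle and its ears lie in one strong component, so the components can be treated separately. Freeness is unchanged if we delete a negative loop, or replace a positive loop by a positive $2$-cycle through a new vertex. A digraph without positive cycles is free. We may therefore assume that $D$ is strongly connected and loopless and has a positive cycle.

A \textbf{frame} of $D$ is a strongly connected spanning subgraph that consists of all the arcs that are positive after some switching. To look for one, start with a positive cycle and repeatedly add an ear. An ear exists until the subgraph is spanning, and adding an ear that is not negative gives another amplifier. So we either meet a negative ear, in which case $D$ is not free by Lemma~\ref{lem:cycle}, or reach a spanning amplifier, whose sign function defines a frame. In particular, every positive cycle of a free digraph lies in a frame.

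\begin{theorem}\label{thm:structure}
Let $D$ be a loopless signed digraph with a frame $H$ that contains a cycle, switched so that $H$ consists of the positive arcs. Let $K$ be the set of vertices that lie on every cycle of $H$. Then $D$ is free if and only if the following conditions hold.
\begin{enumerate}
\item[(F1)] For each negative arc $u\to v$, no cycle of $H-v$ reaches $u$ in $H-v$, and $v$ reaches no cycle of $H-u$ in $H-u$. (Paths of length zero count.)
\item[(F2)] Every positive cycle of $D$ contains $K$.
\item[(F3)] If $v\in K$ sends an arc of $H$ to a vertex outside $K$, then no positive cycle of $D$ leaves $v$ along a negative arc.
\end{enumerate}
\end{theorem}

\begin{proof}
We first derive three consequences of (F1).

\smallskip\noindent\emph{Step 1: an ear of a cycle of $H$ contains no negative arc.}
Let $C$ be a cycle of $H$, and consider a path that meets $C$ only in its first vertex. If the path had a first negative arc $u\to v$, then $C$ would reach $u$ in $H-v$. So it has none. The second half of (F1) gives the same conclusion for a path that meets $C$ only in its last vertex. An ear has at least two arcs, so each of its arcs lies on a path of one of these two kinds.

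\smallskip\noindent\emph{Step 2: a negative arc on a positive cycle $Z$ of $D$ has both ends in $K$.}
Otherwise some cycle $C$ of $H$ misses an end of the arc. If $Z$ meets $C$, then the arc lies on an ear of $C$, contrary to Step 1. If $Z$ and $C$ are disjoint, follow a shortest path from $C$ to $Z$ and continue around $Z$. The argument of Step 1 shows that $Z$ has at most one negative arc. As $Z$ is positive it has none, a contradiction.

\smallskip\noindent\emph{Step 3: regions.}
Suppose that $|K|\ge2$, which by Step 2 is the case whenever some positive cycle is not in $H$. List $K$ as $v_1,\dots,v_q$ in the order of a fixed cycle of $H$, with indices modulo $q$. A nontrivial walk in $H$ from $v_i$ to $v_j$ with no internal vertex in $K$ must have $j=i+1$. Indeed, returning from $v_j$ to $v_i$ along the fixed cycle gives a closed walk, which contains a cycle and hence all of $K$.

It follows that the vertices outside $K$ are partitioned into \emph{regions} $R_i$, where $R_i$ consists of the internal vertices of such walks from $v_i$ to $v_{i+1}$. Arcs of $H$ enter $R_i$ only from $v_i$ and leave it only for $v_{i+1}$, and $H$ has no cycle inside $R_i$. If $R_i$ is empty, then $v_i\to v_{i+1}$ is an arc of $H$. By Step 2, every arc of a positive cycle of $D$ with an end in $R_i$ belongs to $H$.

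\smallskip
Now suppose that $D$ is free.

\smallskip\noindent\emph{Proof of (F1).}
Suppose that $u\to v$ is negative and that a cycle of $H-v$ reaches $u$ in $H-v$. Let $A$ be the strong component of $H-v$ that contains this cycle. Take a shortest path from $A$ to $u$ in $H-v$ and a shortest path from $v$ to $A$ in $H$. Any common vertex of these paths belongs to $A$. Joining them by $u\to v$ therefore gives a negative ear of the amplifier $A$, contrary to Lemma~\ref{lem:cycle}. The other half follows by reversing all arcs. Thus Steps 1--3 apply to every frame of $D$.

\smallskip\noindent\emph{Proof of (F2).}
Let $Z$ be a positive cycle. It lies in a frame $H'$, defined by a switching $s$. Let $K'\subseteq V(Z)$ be the set of vertices on every cycle of $H'$. It suffices to show that $K\subseteq K'$. If $s$ is constant, then $H'=H$. Otherwise some arc of $H$, and hence some cycle of $H$, is not in $H'$. Then $|K'|\ge2$.

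Suppose that $w\in K\setminus K'$. Then $w$ lies in a region $R'$ of $H'$, with entrance $p$ and exit $p'$. Every arc of $H$ lies on a positive cycle. So the arcs of $H$ with an end in $R'$ belong to $H'$ as well, and hence join vertices with equal values of $s$. Since $H$ is strongly connected, every vertex of $R'$ is reached from $p$, and reaches $p'$, along such arcs. Thus $s$ is constant on $R'\cup\{p,p'\}$, and $H$ and $H'$ agree on this set.

Any cycle of $H$ contains $w$, so it passes through $R'$ exactly once, from $p$ to $p'$. Since $w\notin K'$, some cycle of $H'$ avoids $w$. Its segment from $p$ to $p'$ lies in $R'\cup\{p,p'\}$, and hence in $H$. Substituting this segment gives a cycle of $H$ that avoids $w$, a contradiction.

\smallskip\noindent\emph{Proof of (F3).}
A violation has $|K|\ge2$, by Step 2. So suppose that $R_i\ne\varnothing$ and that a positive cycle $Z$ leaves $v_i$ along a negative arc $e$. Then $Z$ avoids $R_i$, and it contains $v_{i+1}$ by (F2). A path $E$ of $H$ from $v_i$ through $R_i$ to $v_{i+1}$ is thus an ear of $Z$. Since $D$ is free, $E$ and $Z[v_{i+1},v_i]$ form a positive cycle $Z'$, which contains $K$ by (F2). Hence $Z[v_i,v_{i+1}]$ has no internal vertex in $K$. The head of $e$ is in $K$, so $Z[v_i,v_{i+1}]$ is the single arc $e$. But then $Z$ and $Z'$ have opposite signs, a contradiction.

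\smallskip\noindent\emph{Sufficiency.}
Assume (F1)--(F3), and let $E$ be an ear of a positive cycle $Z$, from $u$ to $v$. If $Z$ is in $H$, then $E$ is not negative by Step 1. Otherwise $|K|\ge2$. By (F2) and (F3), the segment $Z[v_i,v_{i+1}]$ is a path of $H$ within $R_i\cup\{v_i,v_{i+1}\}$ whenever $R_i\ne\varnothing$. These segments contain all vertices of $Z$ outside $K$. Together with the arcs $v_i\to v_{i+1}$ for the empty regions, they form a cycle of $H$ with the same vertices as $Z$. So $E$ lies in $H$, by Step 1.

The internal vertices of $E$ are outside $K$, and hence lie in a single region $R_i$. Thus $u\in\{v_i\}\cup R_i$ and $v\in R_i\cup\{v_{i+1}\}$ both lie on $Z[v_i,v_{i+1}]$. Moreover $u$ strictly precedes $v$, since $H$ has no cycle in $R_i$. So $Z[u,v]$ is positive, and hence so is $Z[v,u]$. Therefore $E$ is not a negative ear.
\end{proof}

Robertson, Seymour, and Thomas \cite{rst} and McCuaig \cite{mccuaig} proved that one can decide in polynomial time whether a digraph has a cycle of even length. Subdividing each positive arc turns this into a test for a positive cycle in a signed digraph.

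\begin{theorem}\label{thm:alg}
One can decide in polynomial time whether a signed digraph forces minimality.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:wiring} and the reductions above, it suffices to test freeness for a loopless strongly connected digraph with a positive cycle. Find such a cycle by deleting arcs as long as a positive cycle remains. Add ears until a negative ear or a frame $H$ appears. In the latter case, apply Theorem~\ref{thm:structure}. The set $K$ consists of the vertices $v$ for which $H-v$ is acyclic. Condition (F1) is checked by reachability searches. Condition (F2) says that $D-v$ has no positive cycle for any $v\in K$. Given (F2), condition (F3) says that no positive cycle remains after deleting the positive arcs leaving $v$, for each relevant $v\in K$.
\end{proof}

\begin{remark}
Any such algorithm also solves the even cycle problem. Given a strongly connected digraph $G$, attach a directed triangle at one vertex and make all arcs negative. If $G$ has no even cycle, then the result is free. If $G$ has an even cycle, then the result is not free, because the two new vertices lie on no positive cycle and so there is no frame.
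\end{remark}

\section{Consequences for competitive TLNs}\label{sec:comp}
In a competitive network, the motif is an even cycle with an ear that closes an odd cycle. The criterion is simplest when connections are reciprocal, even if their strengths are not symmetric.

\begin{corollary}
Let $G$ be a simple undirected graph, and replace each edge by two opposite negative arcs. The resulting diagram forces minimality if and only if $G$ is bipartite.
\end{corollary}

\begin{proof}
If $G$ is bipartite, then there are no negative cycles. Otherwise, an edge of an odd cycle gives a positive $2$-cycle, and the rest of the odd cycle is a negative ear.
\end{proof}

All-to-all inhibition on three or more neurons always contains the motif. In that case Theorem~\ref{thm:main} gives the exact strength of inhibition at which the minimality conjecture starts to fail.

\begin{corollary}
Let $n\ge3$ and $w>0$. Every stable fixed point of every competitive TLN on $n$ neurons with all $|W_{ij}|\le w$ is minimal if and only if
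\[
w\le\left\lfloor(n-1)^2/4\right\rfloor^{-1/2}.
\]
\end{corollary}

\begin{proof}
An amplifier with only negative arcs is bipartite, and if it has an ear then it has at most $n-1$ vertices. If its parts have sizes $p$ and $q$, then its gain is at most $w\sqrt{pq}\le w\lfloor(n-1)^2/4\rfloor^{1/2}$. When all off-diagonal weights equal $-w$, a complete bipartite amplifier on $n-1$ vertices attains this bound. A path from one part through the remaining neuron to the other part is a negative ear. Now apply Theorem~\ref{thm:main}.
\end{proof}

We turn to chains, whose length we measure by their number of supports. The construction in \cite{gen} gives length $k+1$ on $3k$ neurons, using $k$ disjoint copies of one network. Alternating ears attain the optimum. They also show that a long chain needs neither disjoint motifs nor more than one positive cycle.

\begin{theorem}
The maximum length of a chain of stable fixed point supports in a competitive TLN on $n\ge1$ neurons is $\lceil n/2\rceil$. For every $k\ge2$, there is a competitive TLN on $4k-4$ neurons that has exactly one positive cycle and a chain of $k$ stable supports.
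\end{theorem}

\begin{proof}
In a competitive TLN, $0$ is a fixed point only when $b=0$, and then it is the only one. The upper bound therefore follows from Lemma~\ref{lem:minor}. It is trivially attained for $n\le2$.

In both constructions, give every arc weight $-2$ and let $B$ be the cycle $1\to2\to1$, with $s(1)=1$, $s(2)=-1$, and $k_0=1$. For odd $n\ge3$, put $m=n-2$ and $k_i=i+2$. Let $E_i$ be $2\to k_i\to1$ for odd $i$ and $2\to k_i\to2$ for even $i$. This sequence is alternating and $f(k_i)=1$ for all $i$. Theorem~\ref{thm:chain} gives a chain of length $(n+1)/2$. The bias is positive, since one fixed point has full support. For even $n$, add an isolated neuron.

For the second statement put $m=2k-3$. Let $E_1$ be a directed triangle attached at vertex $1$, and let $E_{i+1}$ be a directed triangle attached at an internal vertex of $E_i$. There are $2+2m=4k-4$ vertices, and the only cycles are $B$ and the triangles. Each triangle is negative, so by induction $fg=(-1)^i$ on the internal vertices of $E_i$, and the sequence is alternating. The two internal vertices of $E_i$ have opposite values of $f$, so we can choose $k_i$ with $f(k_i)=1$. Apply Theorem~\ref{thm:chain} again.
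\end{proof}

\section{Hicksian stability and Lotka--Volterra systems}\label{sec:other}
\paragraph{Sign patterns for which stability implies the Hicks conditions.}
In a stable linear system $\dot x=Ax+b$, the equilibrium response of coordinate $k$ to its own input is $(-A^{-1})_{kk}$. A negative value is called a \emph{paradoxical response} \cite{tsodyks}.

\begin{corollary}\label{cor:hicks}
Let $D$ be a loopless signed digraph. Let $\mathcal A$ be the set of stable matrices with negative diagonal whose off-diagonal part has wiring diagram $D$. The following are equivalent:
\begin{enumerate}
\item[(i)] no positive cycle of $D$ has a negative ear;
\item[(ii)] $-A$ is a $P$-matrix for every $A\in\mathcal A$;
\item[(iii)] no $A\in\mathcal A$ has a paradoxical response.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $A\in\mathcal A$ can be written as $-\Delta(I-W)$, where $\Delta$ is positive diagonal and $W$ has wiring diagram $D$. So (i) implies (ii) by Proposition~\ref{prop:nec} and Lemma~\ref{lem:cycle}. Cramer's rule shows that (ii) implies (iii). If (i) fails, then \eqref{eq:paradox}, starting from weights of absolute value $2$, shows that (iii) fails.
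\end{proof}

This class strictly contains the generalized Metzlerian patterns of \cite{quirk}. For example, take the positive arcs $1\to2$, $2\to3$, $3\to1$, $3\to4$, $4\to1$ and the negative arc $1\to3$. The only ear of a positive cycle is $3\to4\to1$, and it is not negative. Yet the negative cycle on $\{1,3,4\}$ meets the positive cycle on $\{1,2,3\}$ and has a vertex outside it.

\paragraph{Nested stable communities.}
A competitive Lotka--Volterra system with positive self-regulation can be rescaled to
\[
\dot x_i=x_i\bigl(b_i-(Mx)_i\bigr),\qquad M=I-W,
\]
where $W\le0$ has zero diagonal and $b>0$. An equilibrium $x\ge0$ with support $\sigma$ is linearly stable exactly when it is a strict fixed point of $(W,b)$ and $-\diag(x_\sigma)M_\sigma$ is stable \cite{hp}. Hong and Pego excluded stable subcommunities under a $D$-stability hypothesis on the coefficients. The exact condition on the interaction graph is as follows.

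\begin{corollary}
A loopless digraph, with all arcs negative, is the wiring diagram of such a system with two linearly stable equilibria on strictly nested supports if and only if one of its even cycles has a negative ear.
\end{corollary}

\begin{proof}
Necessity follows from Lemma~\ref{lem:minor}, Proposition~\ref{prop:nec} with $\Delta=\diag(x_\sigma)$, and Lemma~\ref{lem:cycle}.

For sufficiency, start from weights $-2$ and use the proof of Theorem~\ref{thm:chain} with $m=1$, choosing $k_0$ as in the proof of Theorem~\ref{thm:main}(b). The smaller fixed point $z^0$ is constant on its support, so it is also stable for the Lotka--Volterra system. The larger one is $x=z^0+h^0+\frac12h^1$, and it tends to a positive vector $x^0$ as $W^*\to W(0)$.

The matrix $-\diag(x^0)(I-W(0))$ is block triangular, with negative $1\times1$ blocks outside $V(B)$. After switching, its block on $V(B)$ is irreducible, is nonnegative off the diagonal, and has a positive null vector. By Perron--Frobenius, $0$ is a simple eigenvalue and all other eigenvalues have negative real part. So for $W^*$ near $W(0)$, the matrix $-\diag(x)M^*$ has $n-1$ eigenvalues with negative real part and one real eigenvalue near $0$. The latter is negative because $\det M^*>0$. Finally, restore the missing arcs with small weights.
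\end{proof}

\section{Conclusion}\label{sec:conclusion}
A wiring diagram allows a stable non-minimal fixed point exactly when it contains a positive cycle with a negative ear, and this can be tested in polynomial time. When the synaptic strengths are bounded, the cycle is replaced by an amplifier of gain greater than $1$. Under Dale's law, each such motif also allows a nested pair of stable fixed points. This answers the classification question of \cite{gen} for signed wiring diagrams.

The corresponding problem for longer chains remains open. Theorem~\ref{thm:chain} gives a lower bound on the longest chain that a given diagram can carry, but we have not determined this length in general. It would also be useful to know which individual neurons of a diagram can respond paradoxically, since Corollary~\ref{cor:hicks} only decides whether some neuron can.

Finally, our constructions rely on making some synapses very weak. When the weights are also bounded away from zero, as they are in combinatorial TLNs, the condition in Theorem~\ref{thm:main}(a) is still necessary but need not be sufficient. An exact criterion in that setting would have to account for feedback that cannot be turned down.

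\begin{thebibliography}{99}
\bibitem{cgm} C. Curto, J. Geneson, and K. Morrison, Fixed points of competitive threshold-linear networks, \emph{Neural Computation} 31 (2019), 94--155.

\bibitem{cgm0} C. Curto, J. Geneson, and K. Morrison, Stable fixed points of combinatorial threshold-linear networks, \emph{Advances in Applied Mathematics} 154 (2024), 102652.

\bibitem{clm} C. Curto, C. Langdon, and K. Morrison, Robust motifs of threshold-linear networks, arXiv:1902.10270 (2019).

\bibitem{cm0} C. Curto and K. Morrison, Pattern completion in symmetric threshold-linear networks, \emph{Neural Computation} 28 (2016), 2825--2852.

\bibitem{fp} M. Fiedler and V. Pt\'ak, On matrices with non-positive off-diagonal elements and positive principal minors, \emph{Czechoslovak Mathematical Journal} 12 (1962), 382--400.

\bibitem{gen} J. Geneson, Stable non-minimal fixed points of threshold-linear networks, arXiv:2511.05517 (2025).

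\bibitem{gen2} J. Geneson, A six-neuron counterexample to the target-free clique conjecture, arXiv:2607.21396 (2026).

\bibitem{hss} R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine, Permitted and forbidden sets in symmetric threshold-linear networks, \emph{Neural Computation} 15 (2003), 621--638.

\bibitem{hp} W. E. Hong and R. L. Pego, Exclusion and multiplicity for stable communities in Lotka--Volterra systems, arXiv:2102.00611 (2021).

\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{mq} J. S. Maybee and J. Quirk, The GM-matrix problem, technical report, University of Colorado, 1973.

\bibitem{mccuaig} W. McCuaig, P\'olya's permanent problem, \emph{Electronic Journal of Combinatorics} 11 (2004), R79.

\bibitem{metzler} L. A. Metzler, Stability of multiple markets: the Hicks conditions, \emph{Econometrica} 13 (1945), 277--292.

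\bibitem{quirk} J. Quirk, A class of generalized Metzlerian matrices, in \emph{Trade, Stability, and Macroeconomics} (G. Horwich and P. A. Samuelson, eds.), Academic Press, 1974.

\bibitem{rst} N. Robertson, P. D. Seymour, and R. Thomas, Permanents, Pfaffian orientations, and even directed circuits, \emph{Annals of Mathematics} 150 (1999), 929--975.

\bibitem{rump} S. M. Rump, Theorems of Perron--Frobenius type for matrices without sign restrictions, \emph{Linear Algebra and its Applications} 266 (1997), 1--42.

\bibitem{soule} C. Soul\'e, Graphic requirements for multistationarity, \emph{ComPlexUs} 1 (2003), 123--133.

\bibitem{tsodyks} M. V. Tsodyks, W. E. Skaggs, T. J. Sejnowski, and B. L. McNaughton, Paradoxical effects of external modulation of inhibitory interneurons, \emph{Journal of Neuroscience} 17 (1997), 4382--4388.

\bibitem{ys} P. Y. Yu and E. D. Sontag, On non-monotonic steady state response curves, arXiv:2610.04029 (2026).
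\end{thebibliography}

\end{document}
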